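# Federated Fairness without Sensitive Groups: A $T^{-3/2}$ Rate from Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed conditional value-at-risk (RCVaR) of Papadaki et al. lets a federation protect every sufficiently large subpopulation without using group labels. Their guarantee decays as $T^{-1/2}$ in the number of rounds, even without gradient noise. Accelerated minibatch methods improve the noise-free part to $T^{-1}$. We give an algorithm that sees one noisy aggregated gradient per round and has error $\tilde O(T^{-3/2}+\bar\sigma T^{-1/2})$, where $\bar\sigma^2$ is the noise level of a round. The bound holds for smooth convex losses, in every dimension and under arbitrary client heterogeneity. Apart from the noise level, it depends on the group size $\rho$ only through logarithms. As a consequence, a single pass over $n$ samples attains the optimal excess risk $\tilde O((\rho n)^{-1/2})$ in $(\rho n)^{1/3}$ rounds, where accelerated minibatch methods use $(\rho n)^{1/2}$. For deterministic servers with this oracle, the bound is optimal up to logarithms.

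## 1 Introduction

In federated learning, clients train a shared model by exchanging short messages with a server while their records stay local. Such a model can serve some subpopulations poorly, and those subpopulations are often unknown at training time. Papadaki et al. (2024) address this by minimizing RCVaR, a mixture of the mean loss and the mean loss on the worst $\rho$-fraction of the pooled population.

Their algorithm, FedSRCVaR, runs local SGD on a smoothed objective. With $K$ clients, $\tau$ local steps and $T$ rounds, their Lemma 5.6 bounds the error by

$$
O\left(\frac{L_\gamma D^2}{\tau T}+\frac{(1-\epsilon)\gamma}{\rho}+\Big(\frac{L_\gamma D^4(\sigma^2/\tau+\mu^2)}{T^2}\Big)^{1/3}+\frac{\sigma D}{\sqrt{K\tau T}}\right). \tag{1}
$$

Here the losses are $G$-Lipschitz and $\beta$-smooth, $\epsilon$ is the weight of the mean loss, and $D$ is the diameter of the domain. The quantities $\sigma$ and $\mu$ bound noise and heterogeneity, $\gamma$ is the smoothing parameter, and $L_\gamma=\frac{1-\epsilon}{\rho}(\beta+2G^2/\gamma)+\epsilon\beta$. For $\epsilon<1$ and fixed $\tau$, no choice of $\gamma$ makes (1) decay faster than $T^{-1/2}$, even if $\sigma=0$.

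We keep the clients' gradient budget and message length, and replace (1) by

$$
\tilde O\left(\frac{\sqrt{G^2+1}\,D}{T^{3/2}}+\frac{\beta D^2}{T^2}+\frac{\sigma D}{\sqrt{K\tau T}}\right). \tag{2}
$$

Throughout, $\tilde O$ hides powers of $\log(T/\rho)$.

**Main Contributions.** We prove (2) for any unbiased noise of bounded variance, with no heterogeneity assumption. To our knowledge, this is the first guarantee for CVaR minimization from noisy aggregated gradients that improves on the $T^{-1}$ smoothing term, even for linear losses. We also let the variance grow with the tail mass at the query point, which gives the optimal dependence on $\rho$ in the excess risk. The table shows the dependence on $T$ and $\bar\sigma$, omitting logarithms.

| Method | Losses and information per round | Error |
|---|---|---|
| Papadaki et al. (2024) | smooth convex; noisy local steps | $T^{-1/2}+\bar\sigma T^{-1/2}$ |
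| Smoothing with acceleration | smooth convex; one noisy gradient | $T^{-1}+\bar\sigma T^{-1/2}$ |
| Karmarkar et al. (2026a) | maximum of linear losses; exact matrix-vector products | $T^{-3/2}$ |
| **Theorem 5.5** | smooth convex; one noisy gradient | $T^{-3/2}+\bar\sigma T^{-1/2}$ |

## 2 Related Work

**Stochastic CVaR Minimization.** Smoothing (Nesterov, 2005) combined with accelerated stochastic approximation (Lan, 2012) gives the second row of the table. Levy et al. (2020) develop this approach for CVaR and show that accuracy $\delta$ takes about $1/(\rho\delta^2)$ samples. Other accelerated methods use richer information, such as individual losses (Carmon and Hausler, 2022) or stochastic Hessians (Agafonov et al., 2026).

**Risk-Averse Federated Learning.** Lan and Zhang (2022) and Guo and Yang (2024) apply a risk measure to the clients' average losses. RCVaR applies it to individual samples, whose losses the server never sees.

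**Rates beyond $1/T$.** The closest work is Karmarkar et al. (2026a), who solve ball–simplex matrix games with $\tilde O(\delta^{-2/3})$ matrix-vector products. This matches a lower bound of Kornowski and Shamir (2025). Karmarkar et al. (2026b) improve the running time and parallel depth. These algorithms use exact products and solve their subproblems to high accuracy. Running them on a fixed sample of size $\delta^{-2}$ takes $\delta^{-2/3}$ passes. Our method takes one pass and allows nonlinear losses.

**Sources of Our Techniques.** Two ideas come from Karmarkar et al. (2026a): coupling iterates at dyadic time lags to limit the drift of a low-rank model, and charging each query to either progress or learning. We also use the following tools:

- inexact proximal acceleration (Monteiro and Svaiter, 2013);
- curvature stability on small balls (Carmon et al., 2020);
- space dilation (Shor, 1985) and online curvature learning (Jiang et al., 2023), analyzed here with the S-divergence (Sra, 2016);
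- recursive regularization (Allen-Zhu, 2018);
- robust estimation and clipping (Nemirovski and Yudin, 1983; Nazin et al., 2019).

## 3 Problem Formulation

Client $k$ has a distribution $\mathcal P_k$ and a weight $\pi_k$, and $Z\sim\sum_k\pi_k\mathcal P_k$. These may be population or empirical distributions. Fix $\rho\in(0,1)$ and $\epsilon\in[0,1]$. For a model-threshold pair $x=(\theta,c)$ in $X=\Theta\times[0,B]$, the RCVaR objective is

$$
F(x)=\mathbb E\Big[(1-\epsilon)\Big(c+\tfrac1\rho(\ell(\theta;Z)-c)_+\Big)+\epsilon\,\ell(\theta;Z)\Big],\qquad F^*=\min_XF .
$$

Minimizing over $c$ gives the RCVaR of $\theta$. We bound $F(\hat x)-F^*$ for the output $\hat x$. For empirical distributions, this also bounds the optimization error in (1).

## 4 Optimization Method

### 4.1 Smooth Approximation

We use a soft ReLU with a shifted argument. Put $\alpha=(1-\epsilon)/\rho$, $h_z(x)=\ell(\theta;z)-c$, and

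$$
s(u)=\gamma\log(1+\rho e^{u/\gamma}),\qquad \tilde f(x;z)=c+\epsilon h_z(x)+\alpha s(h_z(x)),\qquad \Phi(x)=\mathbb E\tilde f(x;Z).
$$

Write $\operatorname{gap}(x)=\Phi(x)-\min_X\Phi$. The *tail mass* at $x$ is $w(x)=\alpha\,\mathbb E s'(h_Z(x))$.

In a round, the server broadcasts one point $x$. It receives one *reply*, the weighted average of the clients' stochastic gradients of $\tilde f$ at $x$.

### 4.2 The Algorithm

The server runs an accelerated proximal point method. It finds each proximal point by following a path from the previous one, using preconditioners learned from noisy gradient differences.

**Parameters.** The constants $\Gamma,D,\beta,\bar\sigma$ are defined in Section 5. The inputs are $\gamma\in(0,\Gamma D]$ and a failure probability $q\in(0,1/2]$. For large absolute constants $C_1,C_2$, let

$$
\Lambda=\Big\lceil C_2\log\frac{\Gamma D+\beta D^2+\bar\sigma D}{\gamma\rho q}\Big\rceil ,
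$$

and let $N=2^J$ be the least power of two such that

$$
N\ge C_1\Big[(\Gamma D/\gamma)^{2/3}+(\beta D^2/\gamma)^{1/2}+(\Lambda\bar\sigma D/\gamma)^2\Big]. \tag{3}
$$

Set $a=28/N$, $A_t=4+at$, $\zeta=DN^{-3/2}$, $r=10\zeta$ and $I_t=\{1\le i\le J:2^i\mid t\}$.

The algorithm works in stages. A stage with parameter $\Delta$ uses

$$
\lambda=\frac{\Delta}{a^2D^2},\qquad \nu=\frac{\lambda\zeta}{\Lambda},\qquad \lambda_i=2^i\lambda\quad(0\le i\le Q),\qquad L=\lambda_Q,
$$

where $Q\ge1$ is least with $L\ge\lambda+(\Gamma^2/\gamma+\beta)/\rho$.

**Gradient estimates.** The $j$-th call of $\mathrm{Est}(x)$ collects $\lceil8\log(4j^2/q)\rceil$ replies at $x$. For each reply it finds the smallest ball centered there that contains more than half of the replies. It returns the reply with the smallest such ball. We write

$$
\phi_{i,y}(x)=\Phi(x)+\tfrac{\lambda_i}2\|x-y\|^2,\qquad \hat\nabla\phi_{i,y}(x)=\mathrm{Est}(x)+\lambda_i(x-y).
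$$

Below, $\Pi_X$ is Euclidean projection, $\mathbb B(o,r)$ is a closed ball, and $\|u\|_P^2=u^\top Pu$.

**Algorithm 1 (server).** Take any $x_0\in X$, and set $\mathsf n_0=0$ and $\Delta=4\Gamma D/\rho$. While $\Delta\ge\gamma$, run the following stage.

1. Set $P_i=\lambda_iI$ for all $i$, $v_0=x_0$, and $y_0=x_0+(\mathrm{Est}(x_0)+\mathsf n_0)/\lambda$.
2. For $t=1,\dots,N$:
   - Set $y_t=\big(A_{t-1}x_{t-1}+\frac1J\sum_{i\in I_t}x_{t-2^i}+av_{t-1}\big)\big/\big(A_t+|I_t|/J\big)$.
   - Set $(x_t,\mathsf n_t)=\mathrm{Track}(x_{t-1},y_{t-1},y_t)$.
   - Compute $\mathrm{Est}(x_t)$. Project one further reply at $x_t$ onto $\mathbb B(\mathrm{Est}(x_t),\nu\sqrt N)$, and call the result $\xi_t$.
   - Set $v_t=\Pi_X\big(v_{t-1}-(\xi_t+\mathsf n_t)/(a\lambda)\big)$.
3. Replace $(x_0,\mathsf n_0,\Delta)$ by $(x_N,\mathsf n_N,\Delta/2)$.

Finally, with $x_0=(\theta,c)$, output $\hat x=(\theta,\min\{B,c+\gamma\log(1/\rho)\})$.

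**Procedure $\mathrm{Track}(x^-,y^-,y)$.** Make the following attempt for $m=1,2,4,\dots$ until one returns. Abandon an attempt once its calls of Solve have made $U_m=m(\Lambda+\log_2m)^6$ corrections. Changes to the matrices $P_i$ are always kept.

1. Let $l=3Jm$, $\omega_0=0$, and $\omega_j=(1+1/m)^{j-l}$ for $j\ge1$. Put $y^{(j)}=y^-+\omega_j(y-y^-)$ and $x^{(0)}=x^-$. For $j=1,\dots,l$, set
$$o_j=\Pi_X(x^{(j-1)}+y^{(j)}-y^{(j-1)}),\qquad x^{(j)}=\mathrm{Solve}(0,y^{(j)},o_j).$$
2. Let $x^{[0]}=x^{(l)}$ and $y^{[0]}=y$. For $i=1,\dots,Q$, set
$$y^{[i]}=\tfrac12(y^{[i-1]}+x^{[i-1]}),\qquad x^{[i]}=\mathrm{Solve}(i,y^{[i]},o_l).$$
3. Let $\tilde x=x^{[Q]}-\hat\nabla\phi_{0,y}(x^{[Q]})/L$, $x=\Pi_X(\tilde x)$ and $\mathsf n=L(\tilde x-x)$. Return $(x,\mathsf n)$ if $\|\hat\nabla\phi_{0,y}(x)+\mathsf n\|\le\lambda\zeta/2$.

**Procedure $\mathrm{Solve}(i,y,o)$.** Write $\phi=\phi_{i,y}$, $P=P_i$ and $Y=X\cap\mathbb B(o,r)$. Start from $x=o$, and return $x$ after $\Lambda$ completed sweeps. A *sweep* sets $x'=x$ and $g=\hat\nabla\phi(x)$, and repeats the following steps $\Lambda$ times.

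1. Let $u$ minimize $\langle g,u\rangle+4\|u\|_P^2$ subject to $x'+u\in Y$. Set $\psi=0$ if $u=0$, and otherwise
$$\psi=\frac{\|u\|}{r}\Big[\hat\nabla\phi\Big(o+\frac{ru}{\|u\|}\Big)-\hat\nabla\phi(o)\Big].$$
2. If $\|\psi\|_{P^{-1}}^2>8\langle\psi,u\rangle$, add $\psi\psi^\top/\|\psi\|^2_{P^{-1}}$ to $P$ and cap the eigenvalues of $P$ at $4L$. Otherwise, if $\|u\|_P^2>8\langle\psi,u\rangle$, add $uu^\top/\|u\|_P^2$ to $P^{-1}$. Either change is a *correction*, after which the sweep is discarded and restarted.
3. If there was no correction, set $x'\leftarrow x'+u$ and $g\leftarrow g+\psi$.

A completed sweep sets $x\leftarrow x'$.

**Comparison to noise-free methods.** Three features handle noise. Curvature is probed at the fixed distance $r$, so its relative error stays small however short the step is. Step 2 of Track converts a small distance to the proximal point into a residual of the order of the noise. The update of $v_t$ uses a fresh reply, so that residual enters the analysis only through its square.

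## 5 Algorithmic Analysis

**Assumption 5.1.** For every $z$, the loss $\ell(\cdot;z)$ is convex, $G$-Lipschitz and $\beta$-smooth on $\mathbb R^d$, and takes values in $[0,B]$ on $\Theta$.

**Assumption 5.2.** The set $\Theta$ is closed and convex, with diameter at most $M$.

We put $D=\sqrt{M^2+B^2}$ and $\Gamma=\sqrt{G^2+1}$.

**Assumption 5.3.** For every $\gamma$ and $x\in\mathbb R^{d+1}$, conditionally on the past, a reply $\xi$ at $x$ satisfies
$$\mathbb E\xi=\nabla\Phi(x),\qquad \mathbb E\|\xi-\nabla\Phi(x)\|^2\le\bar\sigma^2(1+w(x)).$$

We state the assumptions on the whole space because our probes can leave $X$, as can the unprojected iterates of FedSRCVaR.

The curvature created by smoothing is $S(x)^*S(x)$, where $S(x):\mathbb R^{d+1}\to L^2$ is the operator

$$
(S(x)v)(z)=\sqrt{\alpha s''(h_z(x))}\,\langle\nabla h_z(x),v\rangle .
$$

We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\mathcal D_\varphi(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$ for the Bregman divergence. All proofs are in the appendices.

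**Lemma 5.4.** Under Assumptions 5.1 and 5.2:

1. $\Phi$ is convex, $(2\Gamma/\rho)$-Lipschitz and $(\Gamma^2/\gamma+\beta)/\rho$-smooth.
2. For $x=(\theta,c)\in X$, the pair $\hat x=(\theta,\min\{B,c+\gamma\log(1/\rho)\})$ satisfies $F(\hat x)-F^*\le\operatorname{gap}(x)+\gamma(1+\log(1/\rho))$.
3. For $x\in X$, $w(x)\le3(1+\operatorname{gap}(x)/\gamma)$.
4. For all $x,x'$, we have $\|S(x)\|_{\rm HS}^2\le\Gamma^2w(x)/\gamma$ and
$$\|S(x)-S(x')\|_{\rm HS}^2\le\max\{2\Gamma^2/\gamma^2,\,4\beta/\gamma\}\,\mathcal D_\Phi(x,x').$$

### 5.1 Convergence of Algorithm 1

**Theorem 5.5.** Let Assumptions 5.1–5.3 hold. With probability at least $1-q$, Algorithm 1 stops after $O(\Lambda^9N)$ rounds and

$$
F(\hat x)-F^*\le\gamma\,(2+\log(1/\rho)).
$$

Consequently, for every $T\ge2$ there is a deterministic server that uses at most $T$ rounds and achieves

$$
\mathbb EF(\hat x)-F^*=\tilde O\left(\frac{\Gamma D}{T^{3/2}}+\frac{\beta D^2}{T^2}+\frac{\bar\sigma D}{\sqrt T}\right). \tag{4}
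$$

**Interpretation of Theorem 5.5.** Let each of $K$ equally weighted clients average $\tau$ independent gradients of variance $\sigma^2$ at the broadcast point. Then $\bar\sigma^2=\sigma^2/(K\tau)$, and (4) becomes (2). Client sampling, unbiased compression and added privacy noise only change $\bar\sigma$. The server needs only the sum of the messages, so secure aggregation can be used.

### 5.2 Expected Excess Risk

**Corollary 5.6.** Let Assumptions 5.1 and 5.2 hold. Suppose that in each round client $k$ averages $\nabla\tilde f$ over $b_k=\pi_kb$ fresh samples. Then at most $n=bT$ samples are used, each for one gradient, and

$$
\mathbb EF(\hat x)-F^*=\tilde O\left(\Gamma D\sqrt{\frac{1+(1-\epsilon)/\rho}{n}}+\frac{\Gamma D}{T^{3/2}}+\frac{\beta D^2}{T^2}\right).
$$

**Interpretation of Corollary 5.6.** For constant $\Gamma,D,\beta$ and $\epsilon\le1/2$, the first term dominates once $T\ge(\rho n)^{1/3}$. Accuracy $\delta$ therefore takes $\tilde O(\delta^{-2/3})$ rounds and $\tilde O(1/(\rho\delta^2))$ gradient evaluations in the same run.

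### 5.3 Optimality

The following bounds adapt standard constructions (Nemirovski and Yudin, 1983; Levy et al., 2020; Kornowski and Shamir, 2025). We include them to show that (4) is tight.

**Proposition 5.7.** Let $G=1$, $M=B=2$ and $\rho,\epsilon\le1/2$.

1. A deterministic server that receives $T$ exact gradients of $\Phi$, for any smoothing parameters, has error $\Omega(T^{-3/2}+\min\{\beta T^{-2},T^{-1}\})$ on some instance with $d=2T+2$.
2. Any estimator based on $n\ge1/\rho$ samples has expected error $\Omega((\rho n)^{-1/2})$ on some instance.

Exact replies and the sampled replies of Corollary 5.6 both satisfy Assumption 5.3. So for $\beta\le T$, no term of (4) can be improved by more than logarithmic factors.

The excess risk bound stated in Lemma 5.7 of Papadaki et al. tends to order $(n\sum_kb_k)^{-1/2}$ as $T\to\infty$. For large batches this conflicts with part 2, so we do not use it as a benchmark.

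## 6 Conclusions and Limitations

One noisy aggregated gradient per round suffices to minimize RCVaR with a $T^{-3/2}$ optimization term and a nearly optimal statistical term. The result is theoretical, and we report no experiments. The constants and logarithmic powers are large, and the noise term carries logarithms that are absent from (1). The server must know the problem constants, store matrices of order $d+1$, and solve convex quadratic problems over $X$ intersected with a ball. Our method does not exploit similarity between clients, so (1) can be smaller when $\mu$ is tiny and $\tau$ is very large.

## Appendix A: Basic Definitions

Let $N_X(x)$ denote the normal cone of $X$ at $x$. Within a stage, define the Moreau envelope

$$E(y)=\min_{x\in X}\Big\{\operatorname{gap}(x)+\tfrac\lambda2\|x-y\|^2\Big\},$$

and call the minimizer $\operatorname{prox}(y)$. We use the following standard facts.

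- The maps $\operatorname{prox}$ and $\mathrm{Id}-\operatorname{prox}$ are nonexpansive, for any regularization parameter.
- $E$ is convex and $\lambda$-smooth, with $\nabla E(y)=\lambda(y-\operatorname{prox}(y))$.
- If $g\in\nabla\Phi(x)+N_X(x)$ and $y=x+g/\lambda$, then $x=\operatorname{prox}(y)$ and $E(y)=\operatorname{gap}(x)+\|g\|^2/(2\lambda)$.

For two such triples $(x,g,y)$ and $(x',g',y')$, expansion gives

$$
\mathcal D_E(y,y')=\big[\Phi(x)-\Phi(x')-\langle g',x-x'\rangle\big]+\frac{\|g-g'\|^2}{2\lambda}, \tag{5}
$$

and the bracket is at least $\mathcal D_\Phi(x,x')$. Smoothness and $\|\nabla E\|^2\le2\lambda E$ give

$$
E(y')\le2E(y)+\lambda\|y'-y\|^2 . \tag{6}
$$

A pair $(x,g)$ is *accurate for $y$* if $x\in X$, $g\in\nabla\Phi(x)+N_X(x)$ and $\|x+g/\lambda-y\|\le\zeta$.

**Parameter inequalities.** Put $\kappa=2^{-16}$ and $W=20\Delta/\gamma$. The definitions give $\lambda\zeta^2=\Delta/(784N)$ and $\nu=\Delta\sqrt N/(784D\Lambda)$. Since $\Delta\ge\gamma$, a large $C_1$ in (3) ensures

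$$
N\ge128,\quad 2\Gamma r\le\kappa\gamma,\quad 4\beta\zeta^2\le\gamma,\quad 2W\beta\le\kappa^2\lambda,\quad 6\bar\sigma\sqrt W\le\nu . \tag{7}
$$

With $C_1$ fixed, the numbers $N$, $L/\lambda$ and $(\Gamma/\rho+LD)/\nu$ are bounded by a fixed polynomial in $\Lambda$ and the argument of the logarithm defining $\Lambda$. A large $C_2$ therefore ensures

$$
\Lambda\ge1000(Q+J),\qquad 2\Gamma/\rho+2LD\le2^\Lambda\nu . \tag{8}
$$

It also ensures that there are at most $\Lambda$ stages and that $\Lambda$ exceeds any prescribed absolute constant.

## Appendix B: Analysis of Algorithm 1

### B.1 The Smoothed Objective

We have $0<s'<1$ and $s''=s'(1-s')/\gamma$. Both $\log s'$ and $\log s''$ are $(1/\gamma)$-Lipschitz. Each $h_z$ is convex, $\Gamma$-Lipschitz and $\beta$-smooth.

*Proof of Lemma 5.4.*

**1.** This follows from the chain rule and $\alpha+\epsilon\le1/\rho$, since $s$ is convex and increasing.

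**2.** We have $(u-\gamma\log(1/\rho))_+\le s(u)\le u_++\gamma\rho$. The upper bound gives $\min_X\Phi\le F^*+\gamma$. The lower bound gives $F(\theta,c+\gamma\log(1/\rho))\le\Phi(x)+\gamma\log(1/\rho)$. Lowering a threshold above $B$ to $B$ does not increase $F$.

**3.** If $c+\gamma>B$, then $h_z(x)\le\gamma$, so $s'(h_z(x))\le3\rho$ and $w(x)\le3$. Otherwise the segment from $x$ to $(\theta,c+\gamma)$ lies in $X$. On it, $\partial_c\Phi=1-\epsilon-w\le1-w(x)/3$. Hence $\operatorname{gap}(x)\ge\gamma(w(x)/3-1)$.

**4.** The first bound follows from $s''\le s'/\gamma$. For the second, fix $z$ and put $h=h_z$, $u=h(x)$ and $u'=h(x')$.

The quantity $\mathcal D_s(u,u')/\gamma$ is the relative entropy between the Bernoulli laws with means $s'(u')$ and $s'(u)$. It is at least the squared Euclidean distance between their vectors of square-root probabilities. The product of the two coordinates is 1-Lipschitz on the unit disk, so

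$$\big(\sqrt{s''(u)}-\sqrt{s''(u')}\big)^2\le\mathcal D_s(u,u')/\gamma^2 .$$

Convexity and smoothness give $\|\nabla h(x)-\nabla h(x')\|^2\le2\beta\mathcal D_h(x,x')$. Therefore

$$
\big\|\sqrt{s''(u)}\nabla h(x)-\sqrt{s''(u')}\nabla h(x')\big\|^2\le\frac{2\Gamma^2}{\gamma^2}\mathcal D_s(u,u')+\frac{4\beta}\gamma s'(u')\mathcal D_h(x,x').
$$

Finally, $\mathcal D_s(u,u')+s'(u')\mathcal D_h(x,x')=\mathcal D_{s\circ h}(x,x')$ and $\alpha\,\mathbb E\mathcal D_{s\circ h_Z}\le\mathcal D_\Phi$. ∎

By (7), part 4 implies

$$
\|S(x)-S(x')\|_{\rm HS}^2\le\mathcal D_\Phi(x,x')/\zeta^2 . \tag{9}
$$

We say that an operator $\hat S$ *fits* $p\in X$ if $\operatorname{gap}(p)\le2\Delta$ and $\|\hat S-S(p)\|\le\kappa\sqrt\lambda$ in operator norm. In that case $\|\hat S\|^2\le3L$. These operators appear only in the analysis.

**Lemma B.1.** Let $\hat S$ fit $p$, and put $H=\hat S^*\hat S+\lambda_iI$ and $\phi=\phi_{i,y}$. For $x,x'\in\mathbb B(p,2r)$, we have $1+w(x)\le W$ and

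$$
\|\nabla\phi(x')-\nabla\phi(x)-H(x'-x)\|_{H^{-1}}\le2^{-12}\|x'-x\|_H . \tag{10}
$$

*Proof.* On the ball, $|h_z(x)-h_z(p)|\le\kappa\gamma$, so $s'$ and $s''$ change by factors of at most $e^\kappa$. Lemma 5.4 gives $w(p)\le9\Delta/\gamma$, and hence $1+w(x)\le W$.

Also $\|\nabla h_z(x)-\nabla h_z(p)\|^2\le2\Gamma\cdot2\beta r\le2\beta\gamma$. It follows that

$$\|(S(x)-S(p))v\|\le\kappa\|S(p)v\|+\sqrt{2W\beta}\,\|v\| .$$

Using (7) and $\|S(p)v\|\le2\|v\|_H$, we get $\|(S(x)-\hat S)v\|\le4\kappa\|v\|_H$. Consequently,

$$|\langle S(x)u,S(x)v\rangle-\langle\hat Su,\hat Sv\rangle|\le(8\kappa+16\kappa^2)\|u\|_H\|v\|_H .$$

Take $u=x'-x$. By the chain rule, $\nabla\Phi(x')-\nabla\Phi(x)$ equals $\int_0^1S(x+tu)^*S(x+tu)u\,dt$ plus a vector of norm at most $W\beta\|u\|\le\kappa^2\lambda\|u\|$. This proves (10), since $8\kappa+17\kappa^2\le2^{-12}$. ∎

### B.2 Control of the Noise

At step $t$ of a stage, put $\eta_t=\xi_t-\nabla\Phi(x_t)$. Fix a minimizer $x^*$ of $\Phi$ on $X$. If $1+w(x_t)\le W$ and the estimate used to clip $\xi_t$ has error at most $\nu$, define

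$$\chi_t=-a\langle\eta_t,v_{t-1}-x^*\rangle+\|\eta_t\|^2/\lambda .$$

Otherwise, or if the step is never completed, put $\chi_t=0$. These conditions are determined before the further reply is drawn.

**Lemma B.2.** With probability at least $1-q$, both of the following hold:

1. Every call $\mathrm{Est}(x)$ has error at most $\nu\sqrt{(1+w(x))/W}$.
2. In every stage, all partial sums of the $\chi_t$ are at most $\Delta$.

*Proof.* A reply is within $R=2\bar\sigma\sqrt{1+w(x)}$ of its mean with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the replies in call $j$ are this close, except with probability $q/(4j^2)$. The selected ball then has radius at most $2R$ and contains one of them, so the error is at most $3R$. By (7) and a union bound, part 1 fails with probability at most $q/2$.

For part 2, condition on the history before the further reply, and assume the two conditions above hold. The clipping ball contains $\nabla\Phi(x_t)$, so $\|\eta_t\|\le2\nu\sqrt N$ and $\mathbb E\|\eta_t\|^2\le\nu^2$. The reply has mean squared distance at most $2\nu^2$ from the center of the ball. The inequality $(u-R')_+\le u^2/(4R')$ with $R'=\nu\sqrt N$ then gives $\|\mathbb E\eta_t\|\le\nu/\sqrt N$.

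Put $b_0=\Delta/(10\Lambda)$. Then

$$2aD\nu\sqrt N+\frac{4N\nu^2}\lambda=\frac{\Delta}{14\Lambda}+\frac\Delta{196\Lambda^2}\le b_0 .$$

Hence $|\chi_t|\le b_0\|\eta_t\|/(2\nu\sqrt N)\le b_0$, $\mathbb E\chi_t\le b_0/(2N)$ and $\mathbb E\chi_t^2\le b_0^2/(4N)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{\chi_t/b_0}\le e^{1/N}$. By Ville's inequality, a stage fails with probability at most $e^{1-10\Lambda}$. The sum over the stages is at most $q/2$. ∎

We work on this event from now on.

### B.3 The Outer Loop

Fix a stage. Write

$$g_t=\nabla\Phi(x_t)+\mathsf n_t,\qquad y_t'=x_t+g_t/\lambda,\qquad \mathcal D_{j,t}=\Phi(x_j)-\Phi(x_t)-\langle g_t,x_j-x_t\rangle\ge0 .$$

Assume the *stage invariant* $E(y_0')\le\Delta$, which is verified in Section B.6. It implies $1+w(x_0)\le W$, so $(x_0,g_0)$ is accurate for $y_0$.

Say that the stage is *regular before $t$* if, for all $j<t$, the pair $(x_j,g_j)$ is accurate for $y_j$ and $E(y_j')\le2\Delta$.

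**Lemma B.3.** Let the stage be regular before $t$, and let $(x_t,g_t)$ be any pair accurate for $y_t$. Then

$$
A_t\operatorname{gap}(x_t)+\sum_{j=1}^t\Big[\frac{A_j\|g_j\|^2}{2\lambda}+\mathcal D_{j-1,j}+\frac1J\sum_{i\in I_j}\mathcal D_{j-2^i,j}\Big]\le8\Delta . \tag{11}
$$

In particular, $E(y')\le8\Delta/A_t\le2\Delta$ whenever $\|y'-y_t\|\le\zeta$.

*Proof.* For this proof only, define $v_t$ using the exact $g_t$ and set $\chi_t=0$. For $j<t$, regularity implies the two conditions in the definition of $\chi_j$. So for every $j\le t$, nonexpansiveness of the projection gives

$$
\frac{a^2\lambda}2\big(\|v_j-x^*\|^2-\|v_{j-1}-x^*\|^2\big)\le-a\langle g_j,v_{j-1}-x^*\rangle+\frac{\|g_j\|^2}\lambda+\chi_j .
$$

Let $\bar A_j=A_j+|I_j|/J\in[4,33]$. The definition of $y_j$ reads

$$
a(v_{j-1}-x^*)=\bar A_j(y_j-x_j)+A_{j-1}(x_j-x_{j-1})+\frac1J\sum_{i\in I_j}(x_j-x_{j-2^i})+a(x_j-x^*).
$$

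Take the inner product with $g_j$, and use

$$
\begin{aligned}
\langle g_j,y_j-x_j\rangle&\ge\tfrac3{4\lambda}\|g_j\|^2-\lambda\zeta^2,\\
\langle g_j,x_j-x_{j'}\rangle&=\operatorname{gap}(x_j)-\operatorname{gap}(x_{j'})+\mathcal D_{j',j},\\
\langle g_j,x_j-x^*\rangle&\ge\operatorname{gap}(x_j).
\end{aligned}
$$

The net coefficient of $\|g_j\|^2/\lambda$ is $\frac34\bar A_j-1\ge A_j/2$.

Now sum over $j$. The gaps weighted by $A_{j-1}$ and $a$ telescope to $A_t\operatorname{gap}(x_t)-4\operatorname{gap}(x_0)$. For each $i$, the gaps at multiples of $2^i$ telescope to at least $-\operatorname{gap}(x_0)$. The left side of (11) is thus at most

$$\tfrac12\Delta+5\operatorname{gap}(x_0)+33N\lambda\zeta^2+\Delta\le8\Delta .$$

For the last claim, apply (11) to the pair $(\operatorname{prox}(y'),\nabla E(y'))$. ∎

### B.4 Learning the Preconditioners

For positive definite $P$ and $H$, let

$$V(P,H)=\log\det\tfrac{P+H}2-\tfrac12\log\det P-\tfrac12\log\det H .$$

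Then $V\ge0$ by concavity of $\log\det$, and $V(P,H)=V(P^{-1},H^{-1})$. For $\|\hat S\|^2\le3L$, define the potential

$$\mathcal V(\hat S)=\sum_{i=0}^QV(P_i,\hat S^*\hat S+\lambda_iI).$$

**Lemma B.4.** Any correction raises $\mathcal V(\hat S)$ by at most 1. Replacing $\hat S$ by another such operator $\hat S'$ changes the potential by at most $\Lambda^2\operatorname{rank}(\hat S'-\hat S)$.

*Proof.* If $v^\top P^{-1}v=1$, the matrix determinant lemma gives

$$
V(P+vv^\top,H)-V(P,H)=\log\big(1+v^\top(P+H)^{-1}v\big)-\tfrac12\log2\le1 . \tag{12}
$$

By inversion symmetry this covers both kinds of correction.

Capping does not increase $V$. Indeed, $H\preceq4LI$, so the derivative of $V$ with respect to an eigenvalue $\varpi\ge4L$ of $P$ is at least $1/(\varpi+4L)-1/(2\varpi)\ge0$.

For the second claim, $H'-H$ has rank at most $2\operatorname{rank}(\hat S'-\hat S)$. At most that many generalized eigenvalues of $(H',H)$ differ from 1, and all of them lie in $[\lambda/(4L),4L/\lambda]$. The same holds for $(P+H',P+H)$. The total change is at most $3(Q+1)\log(4L/\lambda)\operatorname{rank}(\hat S'-\hat S)$, and (8) finishes the proof. ∎

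**Lemma B.5.** Let $\hat S$ fit $p$, let $o\in X\cap\mathbb B(p,r)$, and let $\operatorname{dist}(y,X)\le D$. Every correction in $\mathrm{Solve}(i,y,o)$ lowers $\mathcal V(\hat S)$ by at least $1/10$. The returned point is within $5\nu/\lambda_i$ of the minimizer of $\phi_{i,y}$ on $Y$.

*Proof.* Let $H=\hat S^*\hat S+\lambda_iI$. All queries lie in $\mathbb B(p,2r)$, so all estimates have error at most $\nu$. Since $2\nu/(\lambda r)=1/(5\Lambda)\le2^{-12}$, inequality (10) gives

$$
\|\psi-Hu\|_{H^{-1}}\le2^{-11}\|u\|_H . \tag{13}
$$

Thus $\|u\|_H^2$, $\langle\psi,u\rangle$ and $\|\psi\|_{H^{-1}}^2$ agree within a factor of 2.

*Corrections.* In the first kind, $v=\psi/\|\psi\|_{P^{-1}}$ satisfies $v^\top H^{-1}v\le1/4$. By (12), the potential changes by at most $\log\frac54-\frac12\log2<-\frac1{10}$. In the second kind, $v=u/\|u\|_P$ satisfies $v^\top Hv\le1/4$, and the same computation applies to the inverses.

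*One completed sweep.* Define
$$\operatorname{res}(x)=\min_{\mathsf n\in N_Y(x)}\|\nabla\phi(x)+\mathsf n\|_{H^{-1}},$$
and put $R=\operatorname{res}(x)+\nu/\sqrt{\lambda_i}$ at the start of the sweep.

No correction occurs, so every step has $\|\psi\|_{P^{-1}}^2\le8\langle\psi,u\rangle$ and $\|u\|_P^2\le8\langle\psi,u\rangle$. The first inequality and Cauchy–Schwarz give $\langle\psi,u\rangle\le8\|u\|_P^2$. Hence $\|u\|_P$ and $\|u\|_H$ agree within a factor of 4.

Optimality of $u$ gives $\mathsf n^+=-g-8Pu\in N_Y(x'+u)$. By monotonicity of the normal cone,

$$
8\|u\|_P^2\le-\langle g+\mathsf n,u\rangle\qquad\text{for all }\mathsf n\in N_Y(x'). \tag{14}
$$

For the first step, (14) yields $8\|u_1\|_P^2\le R\|u_1\|_H$, so $\|u_1\|_P\le R/2$. After any step, $g^+=g+\psi$ satisfies

$$
\|g^++\mathsf n^+\|_{P^{-1}}^2=\|\psi\|_{P^{-1}}^2-16\langle\psi,u\rangle+64\|u\|_P^2\le63\|u\|_P^2 .
$$

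Together with (14), this gives $\|u_{j+1}\|_P\le\sqrt{63/64}\,\|u_j\|_P$. Therefore $\sum_j\|u_j\|_H\le256R$.

Since $P\preceq4LI$ and $H\succeq\lambda I$, the last step satisfies

$$\|g^++\mathsf n^+\|_{H^{-1}}\le2^{1+Q/2}\cdot4R\,(63/64)^{(\Lambda-1)/2}\le R/4$$

by (8). By (10) and (13), the final $g^+$ differs from the true gradient at the new point by at most $\nu/\sqrt{\lambda_i}+2^{-10}\cdot256R$ in the $H^{-1}$ norm. The new residual is thus at most $\frac12\operatorname{res}(x)+\frac32\nu/\sqrt{\lambda_i}$.

*All sweeps.* By (8), $\operatorname{res}(o)\le2^\Lambda\nu/\sqrt{\lambda_i}$. After $\Lambda$ sweeps, $\operatorname{res}(x)\le4\nu/\sqrt{\lambda_i}$. If $\bar x$ is the minimizer on $Y$, then (10) and monotonicity of the normal cone give $(1-2^{-12})\|x-\bar x\|_H\le\operatorname{res}(x)$. The claim follows from $H\succeq\lambda_iI$. ∎

For an integer $j\ge1$, let $j^-$ be $j$ minus the largest power of two dividing $j$.

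**Lemma B.6.** Given points $p_0,\dots,p_l$ and an operator $\hat S_0$, there are operators $\hat S_1,\dots,\hat S_l$ with

$$\|\hat S_j-S(p_j)\|\le\|\hat S_0-S(p_0)\|+\kappa\sqrt\lambda/3 .$$

The ranks of the successive differences in $\hat S_0,\hat S_1,\dots,\hat S_l,\hat S_0$ sum to at most

$$\frac{18(1+\log_2l)^2}{\kappa^2\lambda\zeta^2}\sum_{j=1}^l\mathcal D_\Phi(p_{j^-},p_j).$$

*Proof.* Let $\varepsilon=\kappa\sqrt\lambda/(3(1+\log_2l))$. Obtain $R_j$ from $S(p_j)-S(p_{j^-})$ by deleting the singular values that are at most $\varepsilon$. By (9),
$$\operatorname{rank}R_j\le\mathcal D_\Phi(p_{j^-},p_j)/(\varepsilon\zeta)^2.$$

Set $\hat S_j=\hat S_{j^-}+R_j$. The chain $j,j^-,\dots,0$ has at most $1+\log_2l$ steps, which gives the error bound. The term $R_j$ occurs in $\hat S_{j'}$ exactly when $j\le j'<2j-j^-$. It therefore enters the sequence once and leaves it once. ∎

### B.5 Tracking the Proximal Point

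**Lemma B.7.** Let the stage be regular before $t$. Suppose that $\|\hat S-S(x_{t-1})\|\le2\kappa\sqrt\lambda/3$, that $\|y'-y_t\|\le\zeta$, and that

$$\mathcal D_E(y_{t-1}',y')\le m\lambda\zeta^2 .$$

Then attempt $m$ at step $t$, if it is made, has one of two outcomes:

- it returns and raises $\mathcal V(\hat S)$ by at most $0.01U_m$;
- it is abandoned and lowers $\mathcal V(\hat S)$ by at least $0.09U_m$.

*Proof.* *A reference path.* Put $\bar y_j=y'_{t-1}+\omega_j(y'-y'_{t-1})$ and $p_j=\operatorname{prox}(\bar y_j)$. Then $p_0=x_{t-1}$ and $\|\bar y_j-y^{(j)}\|\le\zeta$.

By Lemma B.3 and convexity, $E(\bar y_j)\le2\Delta$. Hence $\operatorname{gap}(p_j)\le2\Delta$ and $\operatorname{dist}(\bar y_j,X)\le2aD\le D/2$. In particular, all the centers $y^{(j)}$ and $y^{[i]}$ are within $D$ of $X$.

For $i<j$, the three-point identity states

$$
\mathcal D_E(\bar y_0,\bar y_j)-\mathcal D_E(\bar y_0,\bar y_i)=\mathcal D_E(\bar y_i,\bar y_j)+\langle\nabla E(\bar y_j)-\nabla E(\bar y_i),\bar y_i-\bar y_0\rangle . \tag{15}
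$$

Both terms on the right are nonnegative, because the points lie in order on a line.

For $j\ge2$ we have $\bar y_j-\bar y_{j-1}=(\bar y_{j-1}-\bar y_0)/m$. Cocoercivity of $\nabla E$ and (15) give

$$
\|\nabla E(\bar y_j)-\nabla E(\bar y_{j-1})\|^2\le\frac\lambda m\mathcal D_E(\bar y_0,\bar y_l)\le\lambda^2\zeta^2 . \tag{16}
$$

The final bound also holds for $j=1$, by smoothness, since $\omega_1\le N^{-2}$ and $\|\bar y_l-\bar y_0\|\le2D$.

*Operators along the path.* Intervals $[j^-,j]$ of equal length are disjoint. By (5) and (15),

$$\sum_j\mathcal D_\Phi(p_{j^-},p_j)\le(1+\log_2l)\,m\lambda\zeta^2 .$$

Lemma B.6, started at $\hat S$, gives operators $\hat S_j$ that fit $p_j$. By Lemma B.4, passing through all of them and back to $\hat S$ raises the potential by $O(m\Lambda^2(1+\log_2l)^3)$. This is at most $0.01U_m$, because $1+\log_2l\le\Lambda+\log_2m$ and $\Lambda$ is large.

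*Step 1 of Track.* We show by induction that $\|x^{(j)}-p_j\|\le2\zeta$. Since $p_j=\bar y_j-\nabla E(\bar y_j)/\lambda$, the induction hypothesis and (16) give $\|o_j-p_j\|\le5\zeta$.

The point $\operatorname{prox}(y^{(j)})$ is within $\zeta$ of $p_j$, hence within $6\zeta$ of $o_j$. It is therefore the minimizer on $X\cap\mathbb B(o_j,r)$. Lemma B.5 applies with $\hat S_j$ and gives $\|x^{(j)}-p_j\|\le5\nu/\lambda+\zeta\le2\zeta$.

*Step 2 of Track.* Let $\bar x_i$ minimize $\phi_{i,y^{[i]}}$ on $X$, and put
$$\bar g_i=\lambda_i(y^{[i]}-\bar x_i)\in\nabla\Phi(\bar x_i)+N_X(\bar x_i).$$
We show by induction that $\|x^{[i]}-\bar x_i\|\le5\nu/\lambda_i$. The case $i=0$ was just proved.

At level $i$, the center $\frac12(y^{[i-1]}+\bar x_{i-1})$ would produce the pair $(\bar x_{i-1},\bar g_{i-1})$. The actual center is within $5\nu/\lambda_i$ of it. Nonexpansiveness gives

$$\|\bar x_i-\bar x_{i-1}\|\le5\nu/\lambda_i,\qquad\|\bar g_i-\bar g_{i-1}\|\le5\nu .$$

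Thus $\|\bar x_i-\bar x_0\|\le5\nu/\lambda\le\zeta$, and $\bar x_i\in\mathbb B(o_l,7\zeta)$. Lemma B.5 with $\hat S_l$ completes the induction.

*Step 3 of Track.* Let $\phi=\phi_{0,y_t}$. Since $\bar g_0+\lambda(\bar x_0-y_t)=0$, the vector $\bar g_Q+\lambda(\bar x_Q-y_t)$ has norm at most $5(Q+1)\nu$. It belongs to $\nabla\phi(\bar x_Q)+N_X(\bar x_Q)$.

The map $x\mapsto\Pi_X(x-\nabla\phi(x)/L)$ therefore moves $\bar x_Q$ by at most $5(Q+1)\nu/L$. This map is nonexpansive, and $\|x^{[Q]}-\bar x_Q\|\le5\nu/L$. Including the estimation error, we get
$$\|x-x^{[Q]}\|\le(5Q+16)\nu/L\le\zeta.$$
So $x\in\mathbb B(p_l,2r)$, and

$$\|\hat\nabla\phi(x)+\mathsf n\|\le2L\|x-x^{[Q]}\|+2\nu\le(10Q+34)\nu\le\lambda\zeta/2 .$$

The attempt thus returns unless it makes $U_m$ corrections. Each correction lowers the potential of the current operator by at least $1/10$. The changes of operator cost at most $0.01U_m$ in total. ∎

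**Lemma B.8.** If the stage is regular before $t$, then the call of Track at step $t$ terminates, and the stage is regular before $t+1$.

*Proof.* Apply Lemma B.7 with $y'=y_t$ and $\hat S=S(x_{t-1})$. Its hypothesis holds for all large $m$. Since $\mathcal V\ge0$, these attempts cannot all be abandoned, so the call terminates.

The returned pair may come from an attempt with small $m$, so we verify its accuracy directly. By construction $\mathsf n_t\in N_X(x_t)$. Put $\vartheta=\max\{1,(1+w(x_t))/W\}$. The acceptance test and Lemma B.2 give $\|y_t'-y_t\|\le\zeta\sqrt\vartheta$. By (6) and Lemma B.3,

$$\operatorname{gap}(x_t)\le E(y_t')\le4\Delta+\lambda\zeta^2\vartheta\le5\Delta\vartheta .$$

Lemma 5.4 now gives $1+w(x_t)\le19\Delta\vartheta/\gamma<W\vartheta$. This forces $\vartheta=1$. The pair is therefore accurate, and Lemma B.3 gives $E(y_t')\le2\Delta$. ∎

### B.6 Proof of Theorem 5.5

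**Accuracy.** In the first stage, $\|g_0\|\le2\Gamma/\rho=\Delta/(2D)$. Hence $\operatorname{gap}(x_0)\le\Delta/2$ and $\|g_0\|^2/(2\lambda)\le\Delta/2$, so the stage invariant holds.

If the invariant holds in a stage, Lemma B.8 shows that the stage is completed and is regular throughout. Since $A_N=32$, inequality (11) gives

$$\operatorname{gap}(x_N)+\|g_N\|^2/(2\lambda)\le\Delta/4 .$$

The next stage halves both $\Delta$ and $\lambda$, so the invariant persists. At termination the gap is below $\gamma$, and part 2 of Lemma 5.4 gives the stated accuracy.

**Rounds.** Fix a stage. Let $m_t$ be the attempt that returns at step $t$. Let $\bar m_t\ge1$ be the least power of two with $\mathcal D_E(y'_{t-1},y_t')\le\bar m_t\lambda\zeta^2$. By (5), (11) and the invariant, $\sum_t\mathcal D_E(y'_{t-1},y_t')=O(\Delta)$. Therefore

$$\sum_t\bar m_t=O(N),\qquad\sum_tU_{\bar m_t}=O(N\Lambda^6).$$

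Obtain $\hat S_0$ from $S(x_0)$ by deleting the singular values that are at most $\kappa\sqrt\lambda/3$. By Lemma 5.4 and (7), its rank is $O(\Gamma^2W/(\gamma\lambda))=O(N)$. At the start of the stage $\mathcal V(0)=0$, so $\mathcal V(\hat S_0)=O(N\Lambda^2)$.

Apply Lemma B.6 to $x_0,\dots,x_N$. It gives operators with $\|\hat S_t-S(x_t)\|\le2\kappa\sqrt\lambda/3$. By (11), $\sum_t\mathcal D_\Phi(x_{t^-},x_t)\le8J\Delta$. All the changes from $\hat S_{t-1}$ to $\hat S_t$ thus raise the potential by $O(N\Lambda^5)$ in total.

Let $\delta_t$ be the change in $\mathcal V(\hat S_{t-1})$ during step $t$. Note that $2U_m\le U_{2m}\le3U_m$. There are two cases.

- If $m_t\le\bar m_t$, then Lemma B.4 gives $\delta_t\le2U_{\bar m_t}$.
- If $m_t>\bar m_t$, the attempts before $\bar m_t$ contribute at most $U_{\bar m_t}$. Lemma B.7 with $y'=y_t'$ applies to all the others. None of the abandoned ones raises the potential, and attempt $m_t/2$ lowers it by at least $0.03U_{m_t}$. The last attempt raises it by at most $0.01U_{m_t}$.

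In both cases $U_{m_t}/50\le3U_{\bar m_t}-\delta_t$. Summing and using $\mathcal V\ge0$ gives

$$\sum_tU_{m_t}=O(N\Lambda^6).$$

Attempt $m$ has at most $(3Jm+Q)\Lambda\le U_m$ completed sweeps and at most $U_m$ discarded ones. Each sweep calls Est $O(\Lambda)$ times. A stage therefore makes $O(N\Lambda^7)$ calls, and the whole run makes $O(N\Lambda^8)$. Each of these calls takes $O(\Lambda)$ rounds. This proves the first statement.

**Fixed budget.** Let $\varepsilon_T$ be the sum inside the parentheses in (4). Take $q=T^{-2}$ and $\gamma=C\varepsilon_T\log^{18}(T/\rho)$ for a large constant $C$.

Any pair $(\theta,B)\in X$ has error at most $B\le\Gamma D$. We output such a pair if $\gamma>\Gamma D$, or if the algorithm has not stopped after $T$ rounds. When $\gamma\le\Gamma D$, we have $\Lambda=O(\log(T/\rho))$, and (3) shows that the round bound is at most $T$ for large $C$. The expected error is therefore at most

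$$\gamma(2+\log(1/\rho))+q\sup_X(F-F^*).$$

The supremum is at most $2B/\rho$. Replacing $q$ by $\rho T^{-2}$ preserves $\Lambda=O(\log(T/\rho))$ and makes the last term at most $2\Gamma D/T^2$. This proves (4). ∎

## Appendix C: Excess Risk and Lower Bounds

*Proof of Corollary 5.6.* The random part of $\nabla\tilde f(x;Z)$ is $(\epsilon+\alpha s'(h_Z(x)))\nabla h_Z(x)$. The samples are independent and $b_k=\pi_kb$. So the reply is unbiased, with variance at most

$$
\frac{\Gamma^2}b\,\mathbb E\big(\epsilon+\alpha s'(h_Z(x))\big)^2\le\frac{2\Gamma^2}b\big(1+\alpha w(x)\big),
$$

where we used $(s')^2\le s'$. Assumption 5.3 holds with $\bar\sigma^2=2\Gamma^2(1+\alpha)/b$, and (4) gives the result. ∎

*Proof of Proposition 5.7.*

**1.** Let $\Theta$ be the unit ball and $m=T+1$. For orthonormal vectors $u_1,\dots,u_m$, put

$$R_1(\theta)=\tfrac12\big(m^{-1/2}-\langle u_1,\theta\rangle\big),\qquad R_j(\theta)=\tfrac12\langle u_{j-1}-u_j,\theta\rangle\quad(2\le j\le m).$$

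All $R_j$ vanish at $m^{-1/2}\sum_ju_j$. We use two instances.

- In the first, the loss is uniform over the $2m$ affine functions $1\pm R_j$.
- In the second, there is one loss. It equals $\beta\|R\|^2/2$ when $\|R\|\le1/\beta$, and $\|R\|-1/(2\beta)$ otherwise.

Both satisfy Assumption 5.1, since the linear part of $R$ has operator norm at most 1.

Suppose a query is orthogonal to $u_t,\dots,u_m$. Then $R_j=0$ for $j>t$, and the reply depends only on $u_1,\dots,u_t$. In the first instance this is because the gradients of $1+R_j$ and $1-R_j$ cancel. Count the output as query $m$. In dimension $2m$, we can thus choose each $u_t$ orthogonal to the earlier vectors and to the first $t$ queries.

The output then has $\sum_jR_j=1/(2\sqrt m)$. In the first instance, $F^*=1$ and the mean loss is 1. The CVaR of the output is at least the mean of the upper half of the losses, which is

$$1+\frac1m\sum_j|R_j|\ge1+\tfrac12m^{-3/2}.$$

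In the second instance, $F^*=0$ and $\|R\|\ge1/(2m)$. The error is then at least $\min\{\beta/(8m^2),1/(4m)\}$. The worse of the two instances gives the claim.

**2.** Let $\Theta=[-1,1]$ and $\varepsilon=\frac14(\rho n)^{-1/2}$. Consider the two laws under which the loss is $0$, $1+\theta$ or $1-\theta$ with respective probabilities

$$1-\rho,\qquad \rho(1\pm\varepsilon)/2,\qquad \rho(1\mp\varepsilon)/2 .$$

The RCVaR of $\theta$ is $(1-\epsilon+\epsilon\rho)(1\pm\varepsilon\theta)$, so choosing the wrong sign costs at least $\varepsilon/2$. The relative entropy between the two $n$-sample laws is at most $3n\rho\varepsilon^2=3/16$. By Pinsker's inequality, every estimator chooses the wrong sign with probability at least $1/3$ under one of the two laws. ∎
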